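\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\PSem}{\mathsf{PSem}}
\newcommand{\PSat}{\mathsf{PSat}}
\newcommand{\rew}{\mathit{rew}}

\title{A Short Proof of the Reward Translation Theorem for\\
Omega-Regular Specifications on Continuous-Time MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learner optimizes a scalar reward, so an omega-regular
specification must be turned into one before learning can begin. For
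continuous-time Markov decision processes (CTMDPs), Falah, Guha, and Trivedi do
this by diverting each visit to an accepting state, with probability $1-\zeta$,
to a rewarding sink. Their main theorem says that, once $\zeta$ is close enough
to $1$, a schedule with the best average reward also has the best probability of
satisfying the specification. Their proof invokes a discrete-time theorem of
Hahn et al., which rests on the recurrence structure of finite Markov chains and
on the existence of optimal pure schedules.

We prove the theorem from the definitions. The core of the argument is one
monotone limit and one telescoping sum. It needs no end-components, no theory of
Markov chains, and no reduction to pure schedules. It therefore applies directly
to all schedules, including those that randomize, use memory, or observe delays.
\end{abstract}

\section{Introduction}

Model-free reinforcement learning (RL) searches for a good schedule by sampling
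an unknown environment and adapting to the rewards it receives. When the real
goal is an $\omega$-regular property, the rewards are only a proxy, and it takes
a theorem to show that optimizing the proxy achieves the goal.
\emph{This paper gives a short, self-contained proof of that theorem for
continuous-time Markov decision processes (CTMDPs).}

\paragraph{The Reward Translation Theorem.}
\citet{FGT23} carry a construction of \citet{Hahn19} over to continuous time.
In the product of a CTMDP with a B\"uchi automaton, each jump out of an
accepting state is diverted with probability $1-\zeta$ to a sink, and only time
spent in the sink is rewarded. Their main result \citep[Theorem~3]{FGT23} is
that, for all $\zeta$ above a threshold, a schedule that maximizes the average
reward also maximizes the probability of satisfying the property. This is the
theorem we prove. Their subsequent passage from average to discounted reward, by
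Blackwell optimality, is a separate step, which we neither use nor revisit.

\paragraph{Earlier Proofs.}
\citet{FGT23} move to the embedded discrete-time MDP, transfer pure (that is,
deterministic and stationary) schedules by way of accepting end-components, and
then quote Theorem~3 of \citet{Hahn19}. The proof of the latter is the simplest
that we know of, and it has four ingredients:
(i) a restriction to pure schedules, which relies on the existence of optimal
ones;
(ii) an analysis of the bottom strongly connected components of the Markov chain
that a pure schedule induces;
(iii) a bound $(1-\zeta)f$ on the difference between reward and satisfaction
probability, where $f<\infty$ is the expected number of accepting steps taken
before such a component is entered; and
(iv) a comparison of the largest of these bounds with the gap between the best
and the second-best satisfaction probabilities of pure schedules.

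\citet{Bozkurt20} follow the same pattern for a reward with two discount
factors. \citet{Voloshin23} obtain a bound like (iii) by conditioning on
rejection, and make it uniform by passing to a finite class of schedules. The
related results of \citet{GZ10} for games and of \citet[Theorem~6.10]{Shao26}
for RL also concern pure schedules.

\paragraph{Borrowed Ideas.}
We start from the formula $1-\E[\zeta^N]$ for the reward, where $N$ counts the
visits to accepting states. In discrete time it is implicit in \citet{Hahn19},
and it appears as a discounted sum in \citet{Hahn20b} and \citet{Voloshin23}.
The two properties that we read off the telescoping sum are versions of the
\emph{thrifty} and \emph{equalizing} conditions of \citet{DS65}; see also
\citet{Sudderth72}. Obtaining a threshold from finiteness as a discount tends to
$1$ goes back to \citet{Blackwell62}, and removing information from a schedule
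by conditioning is a standard device \citep[cf.][]{DS66}. What is new, to our
knowledge, is to combine these ideas so that the threshold is chosen over
\emph{state-action pairs} rather than over schedules, by comparison with the
limit of the optimal values as $\zeta\uparrow1$.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the theorem without any of the ingredients (i)--(iv). No result
about MDPs or Markov chains is quoted; elementary probability and bounded
convergence suffice.
\item The proof covers every reward-maximizing schedule, as the statement of the
theorem does. The earlier proofs are carried out for pure schedules.
\item For pure schedules alone, we observe that three sentences derive the
threshold from the reward formula.
\end{enumerate}
The results are stated in Section~\ref{sec:main} and proved in full in
Appendix~\ref{app:proofs}.

\section{Pure Vs. General Schedules}

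We first illustrate the threshold, and why the earlier argument does not extend
beyond pure schedules. The proofs do not depend on this section.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=latex,thick,initial text=]
\node[state,initial]   (n0) at (0,0)    {$x_0$};
\node[state,accepting] (n1) at (3,1.3)  {$x_1$};
\node[state,accepting] (n2) at (3,-1.1) {$x_2$};
\node[state]           (n3) at (6,0)    {$x_3$};
\path (n0) edge node[above left]  {$b,p$}   (n1)
      (n0) edge node[above]       {$b,1-p$} (n3)
      (n0) edge node[below left]  {$a$}     (n2)
      (n1) edge[loop above] node  {$c$}     (n1)
      (n1) edge node[above right] {$d$}     (n3)
      (n2) edge node[below right] {$d$}     (n3)
      (n3) edge[loop right] node  {$d$}     (n3);
\end{tikzpicture}
\caption{A CTMDP with accepting states $x_1$ and $x_2$. Here $0<p<1$, and
unmarked rates equal $1$.}
\label{fig:example}
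\end{figure}

\begin{example}[Is there a gap?]
In Figure~\ref{fig:example}, the best probability of visiting accepting states
infinitely often is $p$. It is attained by playing $b$ and then $c$ forever,
which also earns reward $p$.
\begin{itemize}
\item \textbf{Pure Schedules.} The other pure schedules have satisfaction
probability $0$ and earn either $1-\zeta$ or $p(1-\zeta)$. They are all beaten
exactly when $\zeta>1-p$. So a threshold is needed, and it depends on the rates.
\item \textbf{General Schedules.} The schedule that plays $b$ and leaves $x_1$
after $k$ visits has satisfaction probability $0$ and earns $p(1-\zeta^k)$.
Whatever $\zeta$ is, the difference comes arbitrarily close to $p$. Moreover,
randomizing between $a$ and $b$ produces every satisfaction probability in
$[0,p]$. Thus there is neither a uniformly small error nor a gap to compare it
with.
\end{itemize}
\end{example}

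\section{Preliminaries}

We write $[C]$ for the indicator of a condition $C$, and set $\zeta^\infty=0$
for $\zeta\in(0,1)$.

\paragraph{Continuous-Time MDPs.}
A CTMDP $\M$ has a finite set $S$ of states, a finite nonempty set $\Act(s)$ of
actions enabled at each state $s$, and rates $R(s,a,s')\ge0$. Each enabled
action has a positive \emph{exit rate} $\lambda(s,a)=\sum_{s'}R(s,a,s')$. The
jump probabilities $P(s,a,s')=R(s,a,s')/\lambda(s,a)$ define a discrete-time
MDP, called the \emph{embedded} MDP.

\paragraph{Schedules.}
For $n\ge0$, let $X_n$, $Y_n$, and $D_n$ be the $n$-th state, action, and delay
of a run. A \emph{schedule} $\sigma$ draws $Y_n\in\Act(X_n)$ from a distribution
that depends measurably on $(X_0,Y_0,D_0,\ldots,X_n)$. Given this history and
$Y_n$, the delay $D_n$ is exponential with rate $\lambda(X_n,Y_n)$ and,
independently, $X_{n+1}$ has distribution $P(X_n,Y_n,\cdot)$. We write
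$\Prob^s_\sigma$ and $\E^s_\sigma$ for probability and expectation when $X_0=s$.
A schedule is \emph{pure} if $Y_n$ is a fixed function of $X_n$, and
\emph{time-abstract} if it ignores the delays. The time-abstract schedules are
exactly the schedules of the embedded MDP.

\paragraph{Rewardful CTMDPs.}
If each state $s$ pays $\rew(s)$ per unit of time, the \emph{expected average
reward} of $\sigma$ from $s$ is
\begin{equation}\label{eq:ar}
\liminf_{n\to\infty}\;\E^s_\sigma\left[
\frac{\sum_{i<n}\rew(X_i)\,D_i}{\sum_{i<n}D_i}\right].
\end{equation}

\section{Problem Statement}

\paragraph{Omega-regular Objectives.}
Fix a CTMDP $\M$, a labelling $L:S\to\Sigma$, and a nondeterministic B\"uchi
automaton $\A=(\Sigma,Q,q_0,\delta,F)$. As usual, we take every set
$\delta(q,\ell)$ to be nonempty, adding a rejecting sink if necessary. A word
belongs to $\mathcal{L}(\A)$ if some run of $\A$ on it visits $F$ infinitely
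often. The \emph{satisfaction probability} of a schedule $\pi$ of $\M$ is
\[
\PSem(s,\pi)=\Prob^s_\pi\{L(X_0)L(X_1)\cdots\in\mathcal{L}(\A)\}.
\]

\paragraph{Product Construction.}
The CTMDP $\M\times\A$ has states $S\times Q$, of which those in
$F^\times=S\times F$ are accepting. Its actions at $(s,q)$ are the pairs
$(a,q')$ with $a\in\Act(s)$ and $q'\in\delta(q,L(s))$. Such an action leads to
$(s',q')$ at rate $R(s,a,s')$. Thus the schedule resolves the nondeterminism of
$\A$, as it does in the learning algorithm of \citet{FGT23}. Along a run of the
product, put
\[
N_n=\sum_{i<n}[X_i\in F^\times]
\qquad\text{and}\qquad
N=\lim_{n\to\infty}N_n .
\]
The satisfaction probability from a product state $x$ is
$\PSat(x,\sigma)=\Prob^x_\sigma\{N=\infty\}$. A schedule of the product
\emph{induces} a schedule of $\M$ from $s$: run it from $(s,q_0)$ and keep the
automaton component in memory.

\paragraph{Good-for-MDP Automata.}
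The automaton $\A$ is \emph{good-for-MDP} (GFM) if, for every finite labelled
discrete-time MDP and every initial state, the optimal satisfaction
probabilities in the MDP and in its product with $\A$ coincide \citep{Hahn20a}.
Applied to the embedded MDP, this definition says that
\begin{equation}\label{eq:gfm}
\sup_{\pi\text{ time-abstract}}\PSem(s,\pi)
=\sup_{\rho\text{ time-abstract}}\PSat((s,q_0),\rho).
\end{equation}

\paragraph{Problem Definition.}
We want a reward such that every schedule maximizing its expected average also
maximizes $\PSat$ and, when $\A$ is GFM, induces a schedule maximizing $\PSem$.

\section{Reward Translation for Satisfaction Semantics}
\label{sec:main}

\paragraph{Reduction to Average Reward.}
For $\zeta\in(0,1)$, \citet{FGT23} build a CTMDP $\M^\zeta$ from $\M\times\A$ as
follows. A new state $t$ has one action, a self-loop of positive rate. For each
$x\in F^\times$ and each action $a$ enabled at $x$, the existing rates are
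scaled by $\zeta$, and the remaining rate $(1-\zeta)\lambda(x,a)$ leads to $t$.
Since $t$ is absorbing and offers no choice, $\M^\zeta$ and $\M\times\A$ have
the same schedules.

\paragraph{Reward Function.}
Let $\rew(x)=[x=t]$, and write $\AR^\zeta(x,\sigma)$ for the expected average
reward \eqref{eq:ar} in $\M^\zeta$. Each visit to an accepting state is a fresh
chance of entering $t$, and this lets us compute the reward inside the
unmodified product.

\begin{lemma}\label{lem:reward}
For every $\zeta\in(0,1)$ and every state $x$ and schedule $\sigma$ of
$\M\times\A$, we have $\AR^\zeta(x,\sigma)=1-\E^x_\sigma[\zeta^N]$.
\end{lemma}

\paragraph{Choice of the Threshold.}
Maximizing the reward thus means minimizing $\E[\zeta^N]$. As $\zeta\uparrow1$,
the optimal value $u_\zeta$ of this problem increases to a limit $u$, and no
schedule fails the objective with probability less than $u$. We take $\zeta$ so
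close to $1$ that every action that preserves $u_\zeta$ in one step also
preserves $u$. A minimizing schedule plays only such actions, so it keeps
$\E[u(X_n)]$ constant. On failing runs it also drives $u_\zeta(X_n)$, and hence
$u(X_n)$, to $1$. Its probability of failure is therefore at most $u$.

\begin{lemma}\label{lem:threshold}
There is $\zeta'\in(0,1)$ such that, for every $\zeta\in(\zeta',1)$ and every
state $x$ of $\M\times\A$, each schedule $\sigma$ that minimizes
$\E^x_\sigma[\zeta^N]$ also minimizes $\Prob^x_\sigma\{N<\infty\}$.
\end{lemma}

The two lemmas give the theorem of \citet{FGT23}. All maxima in it range over
all schedules.

\begin{theorem}\label{thm:main}
There is $\zeta'\in(0,1)$ with the following property. Let $\zeta\in(\zeta',1)$,
let $x$ be a state of $\M\times\A$, and let $\sigma$ maximize
$\AR^\zeta(x,\cdot)$. Then
\textup{(a)} $\sigma$ maximizes $\PSat(x,\cdot)$; and
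\textup{(b)} if $\A$ is GFM and $x=(s,q_0)$, the schedule of $\M$ induced by
$\sigma$ maximizes $\PSem(s,\cdot)$.
\end{theorem}

Appendix~\ref{app:proofs} proves all three statements.

\paragraph{The case of pure schedules.}
If (a) is wanted only for pure $\sigma$, as in the earlier proofs, then
Lemma~\ref{lem:threshold} can be replaced by the following three sentences.
\begin{quote}
If $\sigma$ does not maximize $\PSat(x,\cdot)$, pick $\pi$ with
$\PSat(x,\pi)>\PSat(x,\sigma)$. By Lemma~\ref{lem:reward} and bounded
convergence, the rewards of $\pi$ and $\sigma$ tend to these two probabilities
as $\zeta\uparrow1$, so $\pi$ earns more than $\sigma$ for all $\zeta$ near $1$.
There are finitely many pairs $(x,\sigma)$ with $\sigma$ pure, so one threshold
serves them all.
\end{quote}
This is the finiteness argument of \citet{Hahn19}, with bounded convergence in
place of their analysis of Markov chains.

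\section{Conclusion}

The correctness of the sink construction follows from the one-step inequality of
dynamic programming and the monotonicity of $\zeta^N$ in $\zeta$. The graph
structure of the product plays no part, and the threshold exists because there
are finitely many state-action pairs. For this reason memory, randomization, and
dependence on delays need no separate treatment when the threshold is chosen.
Like the theorem itself, the proof asserts only that a threshold exists, and
gives no numerical bound on it.

\begin{thebibliography}{99}

\bibitem[Blackwell(1962)]{Blackwell62}
Blackwell, D. 1962. Discrete dynamic programming.
\emph{Annals of Mathematical Statistics}, 33(2): 719--726.

\bibitem[Bozkurt et~al.(2020)]{Bozkurt20}
Bozkurt, A.~K.; Wang, Y.; Zavlanos, M.~M.; and Pajic, M. 2020. Control synthesis
from linear temporal logic specifications using model-free reinforcement
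learning. In \emph{ICRA}, 10349--10355.

\bibitem[Derman and Strauch(1966)]{DS66}
Derman, C.; and Strauch, R.~E. 1966. A note on memoryless rules for controlling
sequential control processes. \emph{Annals of Mathematical Statistics}, 37(1):
276--278.

\bibitem[Dubins and Savage(1965)]{DS65}
Dubins, L.~E.; and Savage, L.~J. 1965. \emph{How to Gamble If You Must:
Inequalities for Stochastic Processes}. McGraw-Hill.

\bibitem[Falah, Guha, and Trivedi(2023)]{FGT23}
Falah, A.; Guha, S.; and Trivedi, A. 2023. Reinforcement learning for
omega-regular specifications on continuous-time MDP. arXiv:2303.09528.

\bibitem[Gimbert and Zielonka(2010)]{GZ10}
Gimbert, H.; and Zielonka, W. 2010. Blackwell-optimal strategies in priority
mean-payoff games. arXiv:1006.1402.

\bibitem[Hahn et~al.(2019)]{Hahn19}
Hahn, E.~M.; Perez, M.; Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D.
2019. Omega-regular objectives in model-free reinforcement learning. In
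\emph{TACAS}, LNCS 11427, 395--412. We refer to the version arXiv:1810.00950.

\bibitem[Hahn et~al.(2020a)]{Hahn20a}
Hahn, E.~M.; Perez, M.; Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D.
2020a. Good-for-MDPs automata for probabilistic analysis and reinforcement
learning. In \emph{TACAS}.

\bibitem[Hahn et~al.(2020b)]{Hahn20b}
Hahn, E.~M.; Perez, M.; Schewe, S.; Somenzi, F.; Trivedi, A.; and Wojtczak, D.
2020b. Reward shaping for reinforcement learning with omega-regular objectives.
arXiv:2001.05977.

\bibitem[Shao(2026)]{Shao26}
Shao, D. 2026. Learning optimal and sample-efficient decision policies with
guarantees. arXiv:2602.17978.

\bibitem[Sudderth(1972)]{Sudderth72}
Sudderth, W.~D. 1972. On the Dubins and Savage characterization of optimal
strategies. \emph{Annals of Mathematical Statistics}, 43(2): 498--507.

\bibitem[Voloshin, Verma, and Yue(2023)]{Voloshin23}
Voloshin, C.; Verma, A.; and Yue, Y. 2023. Eventual discounting temporal logic
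counterfactual experience replay. In \emph{ICML}. arXiv:2303.02135.

\end{thebibliography}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs from Section~\ref{sec:main}}
\label{app:proofs}

\paragraph{Lemma~\ref{lem:reward}.}
\emph{For all $\zeta$, $x$, and $\sigma$, we have
$\AR^\zeta(x,\sigma)=1-\E^x_\sigma[\zeta^N]$.}

\begin{proof}
The construction of $\M^\zeta$ leaves the exit rates unchanged, so a run of
$\M^\zeta$ under $\sigma$ can be sampled as follows. Draw a run of $\M\times\A$
under $\sigma$. At each jump out of $F^\times$, toss an independent coin that
shows heads with probability $1-\zeta$. At the first heads, send that jump to
$t$ and continue there. Given the run of the product, no coin shows heads with
probability $\zeta^N$. Hence $t$ is reached with probability
$1-\E^x_\sigma[\zeta^N]$.

The ratio in \eqref{eq:ar} is $0$ on runs that miss $t$. It tends to $1$ on
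almost all runs that reach $t$, because the delays in $t$ are i.i.d.\ and
positive, and so have infinite sum. As the ratio lies in $[0,1]$, bounded
convergence gives the claim.
\end{proof}

\paragraph{Lemma~\ref{lem:threshold}.}
\emph{There is $\zeta'\in(0,1)$ such that, for all $\zeta\in(\zeta',1)$ and all
$x$, each $\sigma$ that minimizes $\E^x_\sigma[\zeta^N]$ also minimizes
$\Prob^x_\sigma\{N<\infty\}$.}

\begin{proof}
States, actions, and jump probabilities are those of $\M\times\A$. Let
$u_\zeta(x)=\inf_\pi\E^x_\pi[\zeta^N]$. Since $\zeta^N$ is nondecreasing in
$\zeta$ and at most $[N<\infty]$, the limit $u=\lim_{\zeta\uparrow1}u_\zeta$
exists, and
\begin{equation}\label{eq:limit}
0\le u_\zeta(x)\le u(x)\le\Prob^x_\pi\{N<\infty\}
\qquad\text{for every state $x$ and schedule $\pi$.}
\end{equation}
For each action $a$ enabled at $x$, put
\[
g_\zeta(x,a)=\zeta^{[x\in F^\times]}\sum_yP(x,a,y)\,u_\zeta(y)-u_\zeta(x),
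\qquad
g(x,a)=\sum_yP(x,a,y)\,u(y)-u(x).
\]
Playing $a$ and then continuing $\varepsilon$-optimally from the successor, for
arbitrary $\varepsilon>0$, shows that $g_\zeta\ge0$. Also $g_\zeta\to g$ as
$\zeta\uparrow1$. So $g\ge0$, and each of the finitely many pairs with
$g(x,a)>0$ has $g_\zeta(x,a)>0$ for all $\zeta$ near $1$. We can thus choose
$\zeta'\in(0,1)$ such that, for all $\zeta\in(\zeta',1)$ and all pairs $(x,a)$,
\begin{equation}\label{eq:tight}
g_\zeta(x,a)=0\quad\Longrightarrow\quad g(x,a)=0 .
\end{equation}

Now let $\zeta\in(\zeta',1)$, let $\sigma$ satisfy
$\E^x_\sigma[\zeta^N]=u_\zeta(x)$, and drop the indices on $\E$ and $\Prob$.
Conditioning on the history up to $Y_i$ shows that
$\E[\zeta^{N_i}u_\zeta(X_i)]$ grows by $\E[\zeta^{N_i}g_\zeta(X_i,Y_i)]$ from
step $i$ to step $i+1$. It starts at $u_\zeta(x)$, so
\[
\E[\zeta^{N_n}]-u_\zeta(x)
=\sum_{i<n}\E\bigl[\zeta^{N_i}g_\zeta(X_i,Y_i)\bigr]+r_n,
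\qquad\text{where }
r_n=\E\bigl[\zeta^{N_n}\bigl(1-u_\zeta(X_n)\bigr)\bigr].
\]
The left side tends to $0$ by bounded convergence, and all terms on the right
are nonnegative. Hence every summand is $0$, and $r_n\to0$.

Since $\zeta^{N_i}>0$, we get $g_\zeta(X_i,Y_i)=0$ almost surely. By
\eqref{eq:tight}, also $g(X_i,Y_i)=0$ almost surely, so $\E[u(X_n)]=u(x)$ for
all $n$. For every $k\ge0$ we have $\zeta^{N_n-k}\ge1$ on the event
$\{N\le k\}$, and therefore
\[
1-u(x)=\E[1-u(X_n)]\le\E[1-u_\zeta(X_n)]\le\Prob\{N>k\}+\zeta^{-k}r_n .
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $\Prob\{N<\infty\}\le u(x)$.
By \eqref{eq:limit}, no schedule does better.
\end{proof}

\paragraph{Theorem~\ref{thm:main}.}
\emph{There is $\zeta'\in(0,1)$ such that, if $\zeta\in(\zeta',1)$ and $\sigma$
maximizes $\AR^\zeta(x,\cdot)$, then \textup{(a)} $\sigma$ maximizes
$\PSat(x,\cdot)$; and \textup{(b)} if $\A$ is GFM and $x=(s,q_0)$, the induced
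schedule maximizes $\PSem(s,\cdot)$.}

\begin{proof}
Take $\zeta'$ from Lemma~\ref{lem:threshold}. By Lemma~\ref{lem:reward},
$\sigma$ minimizes $\E^x_\sigma[\zeta^N]$, and (a) follows.

For (b), let $\pi$ be any schedule of $\M$ started at $s$. We allow it a private
memory, so that the induced schedule is included. Write
$H_n=(X_0,Y_0,\ldots,X_n)$ for the history in $\M$ without delays. Define a
time-abstract schedule by $\bar\pi(h)(a)=\Prob^s_\pi\{Y_n=a\mid H_n=h\}$,
choosing arbitrarily when $h$ has probability $0$. Under both $\pi$ and
$\bar\pi$,
\[
\Prob\{H_{n+1}=(h,a,s')\}
=\Prob\{H_n=h\}\cdot\bar\pi(h)(a)\cdot P(\mathit{last}(h),a,s'),
\]
where $\mathit{last}(h)$ is the last state of $h$. By induction the two
schedules give the same law to every $H_n$, and hence to the sequence of states.
By \eqref{eq:gfm} and (a),
\[
\PSem(s,\pi)=\PSem(s,\bar\pi)\le\sup_\rho\PSat(x,\rho)=\PSat(x,\sigma).
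\]
The schedule induced by $\sigma$ attains this bound, because a run of the
product from $(s,q_0)$ with $N=\infty$ contains an accepting run of $\A$ on its
sequence of labels.
\end{proof}

\end{document}
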